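# Minimax rates for complementary-label learning with kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract**. Nie, Wang and Xie bounded the excess misclassification error of kernel ridge regression (KRR) for learning $n$ classes from $m$ examples with complementary labels. Their bound is at best of order $\sqrt n\,m^{-1/4}$. We determine the minimax rate under their assumptions, up to a constant factor. The rate is sharp simultaneously in $m$, in $n$ and in the probability $\theta$ with which a class can be rejected. For fixed $n$ the exponent of $m$ is more than doubled, and above an explicit regularity threshold the dependence on $n$ can be made logarithmic. KRR, iterated for very smooth targets, attains the rate when $\theta=1$ or the target lies in the hypothesis space. Otherwise it can be polynomially slower for every regularization parameter, while a median of KRR estimators remains optimal.

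Keywords: complementary-label learning, error analysis, minimax rates, reproducing kernel Hilbert spaces.

## §1 Introduction

In complementary-label learning (CLL), an annotator reports classes that an input does not belong to. The learner must predict the true class, one of $n$, from $m$ such reports. A single report says little when $n$ is large, so the role of $n$ in an error bound matters as much as that of $m$.

The problem goes back to Ishida et al., (2017) [10], who drew one complementary label uniformly from the wrong classes. Yu et al., (2018) [24] allowed biased labels, and Feng et al., (2020) [6] allowed several labels per input. Consistent methods were developed further by Liu et al., (2023) [14] and Wang et al., (2023) [23]. The estimation bounds in these papers concern a surrogate risk over a fixed function class, and they grow polynomially with $n$. Mai et al., (2026) [15] studied the many-class case through the design of the annotation process.

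Our starting point is Nie et al., (2024) [20]. They let the labels depend on the input in an unknown way and applied KRR directly to them. With a capacity exponent $s$, a regularity exponent $r$ and a comparison constant $\alpha$, their Theorem 3 bounds the excess misclassification error, with confidence $1-\delta$, by

$$C\alpha\sqrt n\,\log^{1/2}(4/\delta)\; m^{-\min\{\frac1{4(1+s)},\frac r{(1+s)(2r+1)}\}}.\tag{1}$$

Sharper least squares estimates are available. We mention Caponnetto and De Vito, (2007) [5], Lin et al., (2020) [13], Fischer and Steinwart, (2020) [7] and Zhang et al., (2023) [25], and for vector outputs Li et al., (2024) [12] and Meunier et al., (2024) [16]. Combined with the comparison theorem of [20], they give at best

$$C\alpha\sqrt n\;m^{-\frac{2r}{4r+s}},\tag{2}$$

and for small $r$ they need an additional embedding condition.

In this paper we show that (2) is not optimal either, and we find the rate that is. Let $\theta$ bound the probability that any given class is rejected. The choice $\theta=1$ is always allowed and covers the setting of [20]. For $\tau>0$ put

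$$\Psi_n(\tau)=\min\Big\{1,\ \big(n^{\frac s{4r}}\tau\big)^{\frac{2r}{4r+s}},\ \tau^{\frac{(4r-s)_+}{8r}}\Big\}.$$

For all $r>0$ and $0<s<2$, we prove that the minimax excess misclassification error has exact order

$$\min\Big\{1,\ \alpha\theta\,\Psi_n\Big(\frac{\log n}{\theta m}\Big)\Big\},\tag{3}$$

with constants independent of $m,n,\alpha$ and $\theta$. The upper bounds are Theorems 2 and 3, and the lower bound is Theorem 4. No embedding or margin condition is used. Theorem 5 shows that KRR itself can miss this rate when $r<1/2$ and labels are sparse.

## §2 Setting and comparison theorem

Let $X\subset\mathbb R^d$, $n\ge2$ and $[n]=\{1,\dots,n\}$. An input $x$ with law $\rho_X$ has a hidden label $y\in\{e_1,\dots,e_n\}$ and an observed label $\tilde y\in\{0,1\}^n$. Here $\tilde y^{(k)}=0$ means that class $k$ is rejected. The sample $\mathbf z=(x_i,\tilde y_i)_{i=1}^m$ is i.i.d. Pointwise conditions are required only $\rho_X$-almost everywhere.

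Write $f_\rho(x)=\mathbb E(y|x)$ and $\tilde f_\rho(x)=\mathbb E(\tilde y|x)$. The splitter $S$ sends a score vector to the class of its first largest entry. The misclassification error $R(h)=\Pr\{h(x)\ne y\}$ is minimized by $f_c=S(f_\rho)$. For $f:X\to\mathbb R^n$ we set

$$\mathrm{Ex}(f)=R(S(f))-R(f_c).$$

The first two assumptions are those of [20].

**Assumption 1.** *The vectors $f_\rho(x)$ and $\tilde f_\rho(x)$ each have a unique largest entry, at the same index $j_\rho(x)$.*

**Assumption 2.** *There is $\alpha>0$ such that, for $j=j_\rho(x)$ and all $k$,*
$$f_\rho^{(j)}(x)-f_\rho^{(k)}(x)\le\alpha\big(\tilde f_\rho^{(j)}(x)-\tilde f_\rho^{(k)}(x)\big).$$

We fix a *rejection level*, that is, a number $\theta\in(0,1]$ with $\Pr\{\tilde y^{(k)}=0|x\}\le\theta$ for all $k$. The *contrasts* are $g_k=\tilde f_\rho^{(k)}-\tilde f_\rho^{(1)}$. Since $\tilde f_\rho^{(k)}\in[1-\theta,1]$, we have $|g_k|\le\theta$ and $|g_k-g_l|\le\theta$.

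**Example 1.** *In the uniform model of [10, 6], the annotator rejects $q$ of the $n-1$ wrong classes uniformly at random. Then $\tilde f_\rho^{(k)}=1-\theta+\theta f_\rho^{(k)}$ with $\theta=q/(n-1)$. If the Bayes class is unique, Assumptions 1 and 2 hold with $\alpha=1/\theta$.*

The comparison theorem of [20] uses the Euclidean norm of the score error, which costs a factor $\sqrt n$. We use the usual plug-in argument in the maximum norm.

**Theorem 1.** *(Comparison) Under Assumptions 1 and 2, every measurable $f:X\to\mathbb R^n$ satisfies*
$$\mathrm{Ex}(f)\le\alpha\int_X\min\Big\{\theta,\ 2\max_k|f^{(k)}-g_k|\Big\}\,d\rho_X .$$

*Proof.* Let $j=j_\rho(x)$ and let $l$ be the predicted class. The conditional excess error is $f_\rho^{(j)}-f_\rho^{(l)}\le\alpha(g_j-g_l)$. We have $g_j-g_l\le\theta$. Since $f^{(l)}\ge f^{(j)}$, we also have $g_j-g_l\le(g_j-f^{(j)})+(f^{(l)}-g_l)$. □

## §3 Error analysis

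Let $K$ be a continuous positive semi-definite kernel with $\kappa^2=\sup_xK(x,x)<\infty$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, $\mathcal B_1$ the unit ball, and $K_x=K(x,\cdot)$. The integral operator $L_K$ on $L^2_{\rho_X}$ has positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ with orthonormal eigenfunctions $\phi_i$. We write $\mathcal N$ for covering numbers and $\|\cdot\|_\rho$ for the $L^2_{\rho_X}$ norm.

**Assumption 3.** *Either $0<s<2$ and $\log\mathcal N(\mathcal B_1,\eta,\|\cdot\|_\infty)\le c_s\eta^{-s}$ for all $\eta>0$, or $s=2$ and nothing is assumed.*

**Assumption 4.** *For some $r,M>0$ and all $k$, $g_k=L_K^rh_k$ with $\|h_k\|_\rho\le M\theta$.*

The condition $\|L_K^{-r}\tilde f_\rho^{(k)}\|_\rho\le M_\rho$ of [20] implies Assumption 4 with $\theta=1$ and $M=2M_\rho$. In Example 1, Assumption 4 says that $\|L_K^{-r}(f_\rho^{(k)}-f_\rho^{(1)})\|_\rho\le M$. From now on $p=s/2$, and $C$ denotes constants depending only on $r,s,c_s,\kappa,M$.

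Put $\nu=\lceil r\rceil$. Starting from $\tilde f_{\mathbf z,0}=0$, define

$$\tilde f_{\mathbf z,j}=\arg\min_{f\in\mathcal H_K^n}\frac1m\sum_{i=1}^m\|f(x_i)-\tilde y_i\|_2^2+\lambda\sum_{k=1}^n\|f^{(k)}-\tilde f^{(k)}_{\mathbf z,j-1}\|_K^2,\qquad \tilde f_{\mathbf z}=\tilde f_{\mathbf z,\nu}.$$

For $r\le1$ this is exactly the KRR scheme of [20]. For $r>1$ it is iterated Tikhonov regularization.

On $\mathcal H_K$ let $T=\mathbb E\,K_x\otimes K_x$ and $T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. The normal equations give $\tilde f_{\mathbf z}(x)=\sum_iw_i(x)\tilde y_i$, where

$$w_i(x)=\frac1m\langle\gamma_\lambda(T_{\mathbf x})K_{x_i},K_x\rangle_K,\qquad\gamma_\lambda(t)=\sum_{j=1}^\nu\frac{\lambda^{j-1}}{(t+\lambda)^j}.$$

Note that $\gamma_\lambda(t)\le\nu/(t+\lambda)$ and $1-t\gamma_\lambda(t)=\lambda^\nu(t+\lambda)^{-\nu}$. The scores $\hat g_k=\tilde f_{\mathbf z}^{(k)}-\tilde f_{\mathbf z}^{(1)}$ define the same classifier as $\tilde f_{\mathbf z}$. Their error decomposes as

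$$\hat g_k-g_k=b_k+\sum_iw_i\xi_{ik},\qquad b_k=\sum_iw_i\,g_k(x_i)-g_k,\tag{4}$$

where $\xi_{ik}=\tilde y_i^{(k)}-\tilde y_i^{(1)}-g_k(x_i)$. Given the inputs, the $\xi_{ik}$ are centered and independent over $i$. Each lies in an interval of length 2 and has variance at most $2\theta$.

We also use $\psi_x=(T+\lambda)^{-1/2}K_x$, the norm $\|v\|_\lambda=\|(T+\lambda)^{1/2}v\|_K$, and

$$\mathcal D(\lambda)=\int_X\|\psi_x\|_K^2\,d\rho_X=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad\beta(\lambda)=\min\{n,\lambda^{-p}\}\,\lambda^{2r}.$$

The parameter that balances the two terms of (4) is

$$\lambda_\tau=\max\big\{(\tau/n)^{\frac1{2r+p}},\ \tau^{\frac1{2r}}\big\}.$$

It satisfies $\min\{n\lambda_\tau^{2r+p},\lambda_\tau^{2r}\}=\tau$. Hence for $\tau\le1$,

$$\lambda_\tau\le1,\qquad\beta(\lambda_\tau)=\tau\lambda_\tau^{-p},\qquad\Psi_n(\tau)^2=\min\{1,\beta(\lambda_\tau)\}.\tag{5}$$

We need three known inequalities: Bernstein's inequality [4], Lemma 2 of Smale and Zhou, (2007) [21], and Theorem 7.7.1 of Tropp, (2015) [22].

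**Lemma 1.** *(a) For independent centered real $\zeta_i$ with $|\zeta_i|\le L$ and total variance at most $v$, we have $\Pr\{|\sum_i\zeta_i|>\sqrt{2vt}+Lt\}\le2e^{-t}$.*

*(b) For i.i.d. Hilbert space valued $\zeta_i$ with $\|\zeta_i\|\le L$ and $\mathbb E\|\zeta_i\|^2\le v$, we have $\|\frac1m\sum_{i=1}^m\zeta_i-\mathbb E\zeta_1\|\le2Lt/m+\sqrt{2vt/m}$ with confidence $1-2e^{-t}$.*

*(c) Let $Y$ be a sum of independent centered symmetric matrices, each $\preceq LI$, and let $v\ge\|\mathbb EY^2\|$. For $t\ge\sqrt v+L/3$,*
$$\Pr\{\lambda_{\max}(Y)>t\}\le4\Big(1+\frac{\operatorname{tr}\mathbb EY^2}v\Big)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

The form (c) follows from [22] by raising the top eigenvalue of the variance bound to $v$. It extends to separable Hilbert spaces by compressing to increasing finite-dimensional subspaces.

The next lemma controls a maximum over classes. It shows that at most about $\lambda^{-p}$ classes have to be paid for, however large $n$ is.

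**Lemma 2.** *Let Assumption 3 hold and $0<\lambda\le1$.*

*(a) $\mathcal D(\lambda)\le C\lambda^{-p}$.*

*(b) If $\beta(\lambda)<1$, then $\min\{n\lambda^{2r},\sum_i\min(\mu_i,\lambda)^{2r}\}\le C\beta(\lambda)$.*

*(c) If $v_1,\dots,v_n\in\mathcal H_K$ and $\|v_k\|_\lambda\le\lambda^r$, then $\int\max_kv_k^2\,d\rho_X\le C\beta(\lambda)$.*

*Proof.* Let $s<2$. The image of $\mathcal B_1$ in $L^2_{\rho_X}$ contains an $i$-dimensional ball of radius $\sqrt{\mu_i}$. By volume, covering it at radius $\sqrt{\mu_i}/2$ takes at least $2^i$ balls. Hence $i\log2\le c_s(2/\sqrt{\mu_i})^s$, so $\mu_i\le Ci^{-1/p}$. For $s=2$, this bound and (a) both follow from $\sum_i\mu_i\le\kappa^2$.

Splitting the sum at $i=\lceil\lambda^{-p}\rceil$ now gives, for each fixed $a>p$,
$$\sum_i\min(\mu_i,\lambda)^a\le C\lambda^{a-p}.$$
The case $a=1$ proves (a) for $s<2$. Part (b) is immediate if $n\le\lambda^{-p}$. Otherwise $\lambda^{2r-p}=\beta(\lambda)<1$ forces $2r>p$, and we take $a=2r$.

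For (c), summing over $k$ gives the bound $n\lambda^{2r}$, because $\|v_k\|_\rho\le\|v_k\|_\lambda$. The pointwise estimate $|v_k(x)|\le\lambda^r\|\psi_x\|_K$ gives the bound $\mathcal D(\lambda)\lambda^{2r}$. □

**Theorem 2.** *Let Assumptions 1–4 hold and $0<\delta<1$. Put $u=\log(8n/\delta)$ and $\tau=u/(\theta m)$. Let $\omega=0$ if $r\ge1/2$, and $\omega=\log(8nm/\delta)/(\theta m)$ if $r<1/2$. There is $A\ge1$, depending only on $r,s,c_s,\kappa$, such that for $\lambda=A\max\{\lambda_\tau,\omega\}$, with confidence $1-\delta$,*
$$\mathrm{Ex}(\tilde f_{\mathbf z})\le C\alpha\theta\big(\Psi_n(\tau)+\sqrt n\,\omega^r\big).$$

*Proof.* Put $\varepsilon=\Psi_n(\tau)+\sqrt n\,\omega^r$. Since $\mathrm{Ex}\le\alpha\theta$ always, we may assume $\Psi_n(\tau)<1$, and so $\tau<1$. By (5),
$$\max\{\lambda^{2r},\beta(\lambda)\}\le A^{2r}\varepsilon^2,\qquad\tau\lambda^{-p}\le\varepsilon^2.\tag{6}$$
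The claim is also trivial if $\varepsilon\ge A^{-r}$. We therefore assume $\lambda<1$ and $\beta(\lambda)<1$. For every $r$, the choice of $\lambda$ gives $\lambda\ge\tau\ge u/m$.

*Step 1: the inputs.* We first check that, for $A$ large enough,
$$m\lambda\ge10\kappa^2\log\big(16(1+\mathcal D(\lambda))/\delta\big).\tag{7}$$
If $r<1/2$, this follows from $m\lambda\ge A\log(8nm/\delta)$ and $\mathcal D(\lambda)\le\kappa^2/\lambda\le\kappa^2m$. If $r\ge1/2$, put $t_0=\max\{1,\lambda_\tau^{-p}/n\}$. By (5), $\lambda_\tau\ge\lambda_\tau^{2r}=\tau t_0$, so $m\lambda\ge Aut_0$. Also $\mathcal D(\lambda)\le Cnt_0$, so the logarithm in (7) is at most $Cut_0$, with $C$ independent of $A$.

Let $\Gamma=\mathbb E\,\psi_x\otimes\psi_x\preceq I$ and $L=\kappa^2/\lambda$. The sum $Y=\sum_i(\Gamma-\psi_{x_i}\otimes\psi_{x_i})$ has terms $\preceq LI$, and $\mathbb EY^2\preceq mL\Gamma$. Apply Lemma 1(c) with $v=mL$ and $t=m/2$. By (7), $Y\preceq\frac m2I$ with confidence $1-\delta/4$. Equivalently,
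$$T+\lambda\preceq2(T_{\mathbf x}+\lambda).\tag{8}$$

*Step 2: the bias.* We show that on the event (8), outside a further event of probability $\delta/4$,
$$\int_X\max_kb_k^2\,d\rho_X\le C\theta^2\beta(\lambda).\tag{9}$$

Suppose first that $a=r-1/2\ge0$. Then $g_k=T^av_k$ almost everywhere, with $\|v_k\|_K\le M\theta$, and $b_k=-\lambda^\nu(T_{\mathbf x}+\lambda)^{-\nu}T^av_k$. By (8),
$$\|b_k\|_\lambda\le\sqrt2M\theta\,\big\|\lambda^\nu(T_{\mathbf x}+\lambda)^{1/2-\nu}T^a\big\|.$$
By Lemma 2(c), it suffices to bound this operator norm by $C\lambda^r$.

If $r\le1$, the Löwner–Heinz inequality and (8) give $T^{2a}\preceq2^{2a}(T_{\mathbf x}+\lambda)^{2a}$. So the norm is at most $2^a\lambda\|(T_{\mathbf x}+\lambda)^{r-1}\|\le2^a\lambda^r$.

If $r>1$, Lemma 1(b) and $u/m\le\tau\le\lambda^{2r}$ give $\|T-T_{\mathbf x}\|_{HS}\le C\lambda^r$ with confidence $1-\delta/4$. The standard inequality $\|T^a-T_{\mathbf x}^a\|\le C\|T-T_{\mathbf x}\|_{HS}^{\min\{a,1\}}$ (see [13]) then gives $\|T^a-T_{\mathbf x}^a\|\le C\lambda^a$. Since $\nu\ge r$, the norm is at most
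$$\lambda^\nu\|(T_{\mathbf x}+\lambda)^{r-\nu}\|+\lambda^{1/2}\|T^a-T_{\mathbf x}^a\|\le C\lambda^r.$$

Now suppose $r<1/2$. Put $g_{k,\lambda}=(L_K+\lambda)^{-1}L_Kg_k\in\mathcal H_K$ and
$$\bar g_k=g_k-g_{k,\lambda}=\sum_i\frac{\lambda\mu_i^r}{\mu_i+\lambda}\langle h_k,\phi_i\rangle_\rho\,\phi_i .$$
The multipliers are at most $\min(\mu_i,\lambda)^r$. Hence $\|\bar g_k\|_\rho\le M\theta\lambda^r$ and, by Cauchy–Schwarz, $\max_k\bar g_k^2\le M^2\theta^2\sum_i\min(\mu_i,\lambda)^{2r}\phi_i^2$. Lemma 2(b) yields
$$\int_X\max_k\bar g_k^2\,d\rho_X\le C\theta^2\beta(\lambda).$$
Moreover $\|g_{k,\lambda}\|_K\le M\theta\lambda^{r-1/2}$, so $|\bar g_k|\le C\theta\lambda^{r-1/2}$. Since $\lambda g_{k,\lambda}=\mathbb E\,\bar g_k(x)K_x$,
$$b_k+\bar g_k=(T_{\mathbf x}+\lambda)^{-1}\Big(\frac1m\sum_i\bar g_k(x_i)K_{x_i}-\mathbb E\,\bar g_k(x)K_x\Big).$$
The vectors $\zeta_i=\bar g_k(x_i)\psi_{x_i}$ satisfy $\|\zeta_i\|_K\le C\theta\lambda^{r-1}$ and $\mathbb E\|\zeta_i\|_K^2\le C\theta^2\lambda^{2r-1}$. Use (8), Lemma 1(b) with $t=u$, and a union bound over $k$. Outside an event of probability $\delta/4$,
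$$\max_k\|b_k+\bar g_k\|_\lambda\le C\theta\lambda^r\Big(\frac u{m\lambda}+\sqrt{\frac u{m\lambda}}\Big)\le C\theta\lambda^r.$$
Lemma 2(c) completes the proof of (9).

*Step 3: the noise.* Condition on inputs satisfying (8). Then $\gamma_\lambda(T_{\mathbf x})\preceq2\nu(T+\lambda)^{-1}$ and $T_{\mathbf x}\gamma_\lambda(T_{\mathbf x})\preceq I$. Therefore
$$\sum_iw_i(x)^2\le\frac{2\nu}m\|\psi_x\|_K^2,\qquad|w_i(x)|\le\frac{2\nu\kappa}{m\sqrt\lambda}\|\psi_x\|_K .$$
Put $V(x)=\max_k|\sum_iw_i(x)\xi_{ik}|$. Both $\sqrt{\theta u/m}$ and $u/(m\sqrt\lambda)$ are at most $\theta\sqrt\tau$. So for $U(x)=C\theta\sqrt\tau\,\|\psi_x\|_K$, Lemma 1(a) gives
$$\Pr\{V(x)>tU(x)\}\le2ne^{-tu},\qquad t\ge1.$$
Integrating over $t$ yields $\mathbb E(V(x)-U(x))_+\le\delta U(x)/4$. By Fubini's theorem and Markov's inequality, with confidence $1-\delta/4$,
$$\int_XV\,d\rho_X\le2\int_XU\,d\rho_X\le C\theta\sqrt{\tau\lambda^{-p}}.$$
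Combining this with (4), (6), (9) and Theorem 1 finishes the proof. □

## §4 Error analysis for low regularity

We now remove the term $\sqrt n\,\omega^r$ for $r<1/2$. Here $\lambda_\tau$ may be far below $1/m$, and (8) may fail. We replace it by exchangeability and leverage scores, following Forster and Warmuth, (2002) [8] and Mourtada et al. [17, 18, 19]. To treat all classes at once, we apply their argument to each eigenfunction.

**Lemma 3.** *Let Assumptions 3 and 4 hold with $r<1/2$, and let $\lambda\le1$ and $\beta(\lambda)<1$. Run KRR on $\ell$ examples, and let $x_0$ be an independent input. There is an event $\Omega$, determined by $x_0,\dots,x_\ell$, such that*
$$\Pr(\Omega^c)\le\frac{2\mathcal D(\lambda)}\ell,\qquad\mathbb E\,I_\Omega\|w(x_0)\|_2^2\le\frac{2\mathcal D(\lambda)}\ell,\qquad\mathbb E\,I_\Omega\max_kb_k(x_0)^2\le C\theta^2\beta(\lambda).$$

*Proof.* Let $G=(K(x_i,x_j))_{i,j=0}^\ell$, $H=G(G+\ell\lambda I)^{-1}$ and $\Omega=\{H_{00}\le1/2\}$. For a function $\varphi$, let $\vec\varphi=(\varphi(x_i))_{i=0}^\ell$, and let $Q\varphi$ be the entry of $(I-H)\vec\varphi$ with index 0. Block inversion of $G+\ell\lambda I$ gives
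$$w_i(x_0)=\frac{H_{0i}}{1-H_{00}},\qquad b_k(x_0)=-\frac{Qg_k}{1-H_{00}}.$$

We have $\operatorname{tr}H=\operatorname{tr}\chi(\sum_{i=0}^\ell K_{x_i}\otimes K_{x_i})$ for the concave function $\chi(t)=t/(t+\ell\lambda)$. Evaluate this trace in an eigenbasis of $T$. Apply Jensen's inequality first to the spectral measures and then to the expectation. By exchangeability,
$$\mathbb EH_{00}=\frac{\mathbb E\operatorname{tr}H}{\ell+1}\le\frac1{\ell+1}\sum_i\chi((\ell+1)\mu_i)\le\frac{\mathcal D(\lambda)}\ell .$$
Markov's inequality gives the first claim. Since $H^2\preceq H$, we have $\|w(x_0)\|_2^2\le H_{00}/(1-H_{00})$, which gives the second.

Next,
$$\|(I-H)\vec\varphi\|_2^2\le\vec\varphi^{\top}(I-H)\vec\varphi=\min_{f\in\mathcal H_K}\Big\{\sum_{i=0}^\ell(\varphi(x_i)-f(x_i))^2+\ell\lambda\|f\|_K^2\Big\}.$$
For $\varphi=\sum_ic_i\phi_i$, insert $f=(L_K+\lambda)^{-1}L_K\varphi$ and use exchangeability again. This gives
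$$\mathbb E(Q\varphi)^2\le\sum_i\frac{\lambda c_i^2}{\mu_i+\lambda}.$$
As $2r<1$, we have $\lambda\mu^{2r}/(\mu+\lambda)\le\min(\mu,\lambda)^{2r}$. Taking $\varphi=g_k$ and summing over $k$ gives $\mathbb E\max_k(Qg_k)^2\le M^2\theta^2n\lambda^{2r}$.

If $\sum_i\mu_i^{2r}<\infty$, the eigenfunction expansion of $g_k$ converges absolutely almost everywhere. Cauchy–Schwarz then gives
$$\mathbb E\max_k(Qg_k)^2\le M^2\theta^2\sum_i\mu_i^{2r}\,\mathbb E(Q\phi_i)^2\le M^2\theta^2\sum_i\min(\mu_i,\lambda)^{2r}.$$
If $\sum_i\mu_i^{2r}=\infty$, the last bound is infinite and holds trivially. The third claim follows from Lemma 2(b), since $|b_k(x_0)|\le2|Qg_k|$ on $\Omega$. □

To turn these moments into an exponential bound, we use the median-of-means principle [9]. It is applied pointwise, as Ben-Hamou and Guyader, (2023) [2] did for local averaging rules.

Let $u=\log(8n/\delta)$ and $B=2\lceil u\rceil+3$, so that $9\le B\le4u$. Take $B$ disjoint blocks of $\ell=\lfloor m/B\rfloor$ examples. Let $\hat g_{j,k}$ be the KRR estimate of $g_k$ from block $j$, and define
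$$f_{\rm med}^{(k)}(x)=\operatorname{median}\{\hat g_{1,k}(x),\dots,\hat g_{B,k}(x)\}.$$
If $m<B$, set $f_{\rm med}=0$.

**Theorem 3.** *Let Assumptions 1–4 hold with $0<r<1/2$.*

*(i) For $\tau=u/(\theta m)$ and $\lambda=\lambda_\tau$, with confidence $1-\delta$,*
$$\mathrm{Ex}(f_{\rm med})\le C\alpha\theta\,\Psi_n(\tau).$$

*(ii) For $\theta=1$, $\tau=\log(2n)/m$ and $\lambda=\lambda_\tau$, KRR itself satisfies*
$$\mathbb E\,\mathrm{Ex}(\tilde f_{\mathbf z})\le C\alpha\Psi_n(\tau).$$

*Proof.* Write $\Psi=\Psi_n(\tau)$. We may assume $\Psi<1$, so that $\Psi^2=\beta(\lambda)=\tau\lambda^{-p}$ and Lemma 3 applies.

(i) If $m<B$, then $\tau>1/4$ and $\Psi\ge1/2$, and the claim is trivial. Otherwise $1/\ell\le8\theta\tau$, so $\mathcal D(\lambda)/\ell\le C\theta\Psi^2$. Using the bias and weights of block $j$, put
$$U_j(x)=\max_k|b_k(x)|+2^{16}\sqrt{2\theta}\,\|w(x)\|_2 .$$
Lemma 3 gives $\mathbb E\int\min\{\theta,U_j\}\,d\rho_X\le C_1\theta\Psi$. Call block $j$ *good* if this integral is at most $2^{32}C_1\theta\Psi$. Each block is bad with probability at most $2^{-32}$.

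Among $B$ independent events of probability at most $\pi\le1$, at least $B/8$ occur with probability at most $2^B\pi^{B/8}$. So with confidence $1-8^{-B}$, fewer than $B/8$ blocks are bad. Condition on inputs for which this holds, and put
$$\bar U=\frac4B\sum_{j\text{ good}}\min\{\theta,U_j\}.$$
Then $\int\bar U\,d\rho_X\le C\theta\Psi$.

By (4) and Chebyshev's inequality, for $t\ge1$,
$$\Pr\{|\hat g_{j,k}(x)-g_k(x)|>tU_j(x)\}\le2^{-32}t^{-2}.$$
Let $Z(x)$ be the least $t\ge1$ such that, for every $k$, this deviation occurs in fewer than $B/8$ blocks. Then
$$\Pr\{Z(x)>t\}\le n2^B(2^{-32}t^{-2})^{B/8}\le n8^{-B}t^{-2},$$
and so $\mathbb E(Z(x)-1)\le n8^{-B}$.

Fix $x$ and $k$. At least $B/2$ blocks have an error at least $|f_{\rm med}^{(k)}(x)-g_k(x)|$ in absolute value. More than $B/4$ of them are good and have absolute error at most $Z(x)U_j(x)$. Averaging over those blocks gives
$$\min\Big\{\theta,\max_k|f_{\rm med}^{(k)}(x)-g_k(x)|\Big\}\le Z(x)\bar U(x).$$
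By Markov's inequality, $\int(Z-1)\bar U\,d\rho_X\le\int\bar U\,d\rho_X$ with confidence $1-n8^{-B}$. Since $(n+1)8^{-B}\le\delta$, Theorem 1 proves (i).

(ii) Given the inputs, Hoeffding's lemma and the sub-Gaussian maximal inequality [4] give
$$\mathbb E\max_k\Big|\sum_iw_i(x_0)\xi_{ik}\Big|\le\sqrt{2\log(2n)}\,\|w(x_0)\|_2 .$$
By Theorem 1 and Lemma 3 with $\ell=m$,
$$\mathbb E\,\mathrm{Ex}(\tilde f_{\mathbf z})\le C\alpha\Big(\frac{\mathcal D(\lambda)}m+\sqrt{\beta(\lambda)}+\sqrt{\tau\mathcal D(\lambda)}\Big)\le C\alpha\Psi .\qquad\square$$

## §5 Lower bounds

For $0<s<2$, consider on $X=[0,1]$ the kernel
$$K(x,t)=\sum_{j\in\mathbb Z}(1+j^2)^{-1/s}\cos2\pi j(x-t).\tag{10}$$
Its space is the periodic Sobolev space of order $1/s>1/2$. By Birman and Solomyak, (1967) [3], the unit ball has uniform-norm entropy $O(\eta^{-s})$, so Assumption 3 holds. For uniform $\rho_X$, the norm $\|L_K^{-r}f\|_\rho$ is the periodic Sobolev norm of order $r/p$.

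We use disjoint bumps, as in the binary lower bounds of Audibert and Tsybakov, (2007) [1]. Here the bumps are shared almost evenly among the classes. Each class then pays for few bumps in Assumption 4, while each bump hides about $\log n$ bits.

**Theorem 4.** *Let $K$ be the kernel (10). There is $c>0$, depending only on $r,s,M$, with the following property. For all $n\ge2$, $m\ge1$, $\alpha>0$, $0<\theta\le1$ and every learning rule $\hat h$, some distribution with rejection level $\theta$ satisfies Assumptions 1–4 and, with probability at least $1/2$,*
$$R(\hat h)-R(f_c)\ge c\min\Big\{1,\ \alpha\theta\,\Psi_n\Big(\frac{\log n}{\theta m}\Big)\Big\}.$$
*It also satisfies the regularity condition of [20] with $M_\rho\le2$. If $\theta=1/\alpha=q/(n-1)$ for an integer $1\le q\le n/2$, it can be taken from the uniform model.*

*Proof.* Put $\tau=\min\{1,\log n/(\theta m)\}$, $N=10\lceil\lambda_\tau^{-p}\rceil$ and $\epsilon=c_0\Psi_n(\tau)$, where $c_0\le1/2$ will be small. Capping $\tau$ at 1 does not change $\Psi_n$. By (5),
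$$\epsilon^2\le\frac{N\tau}{20},\qquad\epsilon^2\le Cc_0^2\min\{n,N\}N^{-2r/p}.\tag{11}$$

*Step 1: the distributions.* Let $\rho_X$ be uniform. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and equals 1 on $[1/4,3/4]$. For $a\in[N]$, put $\varphi_a(x)=\varphi(Nx-a+1)$. For $J\subset[N]$,
$$\Big\|L_K^{-r}\sum_{a\in J}\varphi_a\Big\|_\rho^2\le C|J|N^{2r/p-1}.\tag{12}$$
For integer Sobolev orders this follows from the disjoint supports. Hölder's inequality on the Fourier coefficients extends it to all orders.

Let $\Sigma$ be the set of $\sigma\in[n]^N$ that use each class at most $\lceil2N/n\rceil$ times. When $\sigma$ is built entry by entry, fewer than $n/2$ classes are exhausted before any step. So at least $(n+1)/2\ge\sqrt n$ choices remain, and $|\Sigma|\ge n^{N/2}$.

For $\sigma\in\Sigma$ and $0<t\le1$, put $F_k=\sum_{a:\sigma_a=k}\varphi_a$ and define the probability vector
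$$P_t^{(k)}(x)=\frac1n+t\Big(F_k(x)-\frac1n\sum_lF_l(x)\Big).$$
Given $x$, draw an auxiliary class $y'$ from $P_\epsilon(x)$. With probability $\pi$, reject a uniform $q$-subset of $[n]\setminus\{y'\}$. Otherwise reject nothing. Then
$$\tilde f_\rho^{(k)}=1-\theta_0+\theta_0P_\epsilon^{(k)},\qquad\theta_0=\frac{\pi q}{n-1}.$$

In general, take $q=\lfloor n/2\rfloor$ and choose $\pi\le1$ so that $\theta_0=\theta/2$. Draw the true class from $P_\Delta(x)$, where $\Delta=\min\{1,\alpha\theta_0\epsilon\}$. For the uniform model, take the given $q$ and $\pi=1$. Then $\theta_0=\theta$ and $\Delta=\epsilon$, and we let $y'$ be the true class.

In both cases $\theta$ is a rejection level, and Assumptions 1 and 2 hold with Bayes class $\sigma_a$ on the $a$-th cell. Since $\lceil2N/n\rceil/N\le3/\min\{n,N\}$, (11) and (12) give $\|L_K^{-r}(\epsilon F_k)\|_\rho\le Cc_0$. Also $\|L_K^{-r}1\|_\rho=1$. For small $c_0$, this yields both Assumption 4 and $M_\rho\le2$.

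*Step 2: information.* Let $\mathbb P_\sigma$ be the law of the sample, and let $\mathbb P_0$ be its law when $\epsilon=0$. Consider one example in cell $a$. Its likelihood ratio is 1 if nothing is rejected. If the set $J$ is rejected, the ratio is
$$1+\epsilon\varphi_a(x)\Big(\frac n{n-q}I_{\sigma_a\notin J}-1\Big).$$
The second moment of the ratio under $\mathbb P_0$ is at most $1+\pi\epsilon^2q/(n-q)\le1+2\theta\epsilon^2$. By independence and (11),
$$\mathbb E_0(d\mathbb P_\sigma/d\mathbb P_0)^2\le e^{2\theta m\epsilon^2}\le n^{N/10}.$$

*Step 3: testing.* Let $\hat\sigma_a$ be the class that $\hat h$ predicts on the largest part of the middle half of cell $a$. If $\hat\sigma_a\ne\sigma_a$, this cell contributes at least $\Delta/(4N)$ to the excess error.

Let $E_\sigma$ be the event that $\hat\sigma$ and $\sigma$ differ in at most $N/40$ places. A Hamming ball of this radius has at most $(40en)^{N/40}\le n^{N/5}$ points. Hence the average of $\mathbb P_0(E_\sigma)$ over $\Sigma$ is at most $n^{-3N/10}$. By Cauchy–Schwarz,
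$$\frac1{|\Sigma|}\sum_\sigma\mathbb P_\sigma(E_\sigma)\le\big(n^{N/10}n^{-3N/10}\big)^{1/2}=n^{-N/10}\le\frac12 .$$
For some $\sigma$, the excess error is therefore at least $\Delta/160$ with probability at least $1/2$. □

The upper bounds leave open whether KRR itself is optimal when $r<1/2$ and $\theta$ is small. It is not, already for the single-label model of [10].

**Theorem 5.** *Let $0<r<1/2$, $K(x,t)=x\cdot t$ on $[-1,1]^2$, and $m=n^2$. For all large $n$, there is a distribution in the uniform model with $q=1$, satisfying Assumptions 1, 2 and 4 with $M=1$, such that with probability at least $1/3$,*
$$\inf_{\lambda>0}\mathrm{Ex}(\tilde f_{\mathbf z})\ge\tfrac13(2n)^{-\frac{2r}{2r+1}}.$$

*Proof.* Put $a=(2n)^{-1/(2r+1)}$ and $\Delta=a^{2r}$. Give mass $1/m$ to the point $(a,1)$, and split the rest equally between $(a,a)$ and $(a,-a)$. Let $f_\rho^{(k)}=(1-\Delta)/n+\Delta I_{k=1}$ everywhere.

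On the support, the constant 1 equals $x^{(1)}/a$, which has $K$-norm $1/a$. Hölder's inequality gives $\|L_K^{-r}1\|_\rho\le a^{-2r}$. Since $g_k=-\theta\Delta$ for $k\ge2$, Assumption 4 holds with $M=1$.

With probability tending to $1/e>1/3$, the point $(a,1)$ occurs exactly once and its rejected class $k$ is not 1. Condition on this event and on $k$. With $t_i=\tilde y_i^{(1)}-\tilde y_i^{(k)}$,
$$\tilde f_{\mathbf z}^{(1)}(x)-\tilde f_{\mathbf z}^{(k)}(x)=v_\lambda\cdot x,\qquad v_\lambda=\Big(\sum_ix_ix_i^\top+m\lambda I\Big)^{-1}\sum_it_ix_i .$$
At the exceptional point $t_i=1$. At the other points, $t_i$ is independent of $x_i$, with mean $\Delta/(n-1)$ and second moment at most $2/(n-1)$. So $\sum_it_ix_i$ has mean $(a+a\Delta(n+1),1)$, which tends to $(1/2,1)$. Its coordinates have variance at most $2a^2(n+1)$, which tends to 0 because $r<1/2$.

Also $ma^2\to\infty$, so $(ma^2)^{-1}\sum_ix_ix_i^\top\to I$ in probability. It follows that
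$$m(a^2+\lambda)v_\lambda\to(1/2,1)$$
in probability, uniformly in $\lambda>0$. With conditional probability tending to one, $v_\lambda\cdot(a,-a)<0$ for every $\lambda$. Then class 1 is not predicted at $(a,-a)$, and the excess error is at least $\Delta(1-1/m)/2\ge\Delta/3$. □

This kernel has rank two, so it satisfies Assumption 3 for every $s\in(0,2)$. On the same distributions, at fixed confidence, Theorem 3(i) gives $\mathrm{Ex}(f_{\rm med})=O(n^{-1/2+\eta})$ for every $\eta>0$. Since $2r/(2r+1)<1/2$, the gap is polynomial.

## §6 Comparisons and discussions

For $t\ge1$ we have $\Psi_n(t\tau)\le\sqrt t\,\Psi_n(\tau)$. Thus $\log(8n/\delta)$ can be replaced by $\log n$ inside $\Psi_n$ at the cost of a factor $C\log^{1/2}(4/\delta)$, the same factor as in (1). At any fixed confidence above $1/2$, Theorems 2–4 therefore establish (3).

We first compare with Nie et al., (2024) [20], taking $\theta=1$. The exponent $2r/(4r+s)$ is more than twice the exponent in (1), for all $r$ and $s$. The extra term in Theorem 2 is also of smaller order than (1) whenever (1) is nontrivial. For $r=1/2$ the bounds are as follows, with the factor $\alpha$ omitted.

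| Source | Excess misclassification error |
|---|---|
| Nie et al. [20] | $\sqrt n\;m^{-\frac1{4(1+s)}}$ |
| Least squares rates [5, 12] combined with [20] | $\sqrt n\;m^{-\frac1{2+s}}$ |
| Theorems 2 and 4 | $\min\Big\{1,\ \big(\frac{n^{s/2}\log n}m\big)^{\frac1{2+s}},\ \big(\frac{\log n}m\big)^{\frac{2-s}4}\Big\}$ |

For fixed $n$, the exponent of $m$ is the familiar one from least squares theory. The new information is the joint rate. The bounds in [12, 16] do not involve the output dimension explicitly, but they use Euclidean norms of the signal and the noise, which can be of order $\sqrt n$ here. Logarithmic dependence on $n$ is known for margin bounds under a joint norm constraint on all scores, see Lei et al., (2019) [11]. Assumption 4 constrains each class separately.

The rate has a threshold at $r=s/4$. Suppose that $\alpha\theta$ is of order one. If $r>s/4$, the minimax error tends to zero exactly when $\theta m/\log n\to\infty$. For $\theta=1$ this allows $n=e^{o(m)}$ classes, whereas (1) and (2) are trivial once $n\ge m$. If $r\le s/4$, the exact condition is $\theta m/(n^{s/(4r)}\log n)\to\infty$.

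In the uniform model with $q\le n/2$ labels per example, we can invert (3). The minimax sample size for a small excess error $\varepsilon$, at confidence $3/4$, has order
$$\frac{n\log n}q\,\min\Big\{n^{\frac s{4r}}\varepsilon^{-2-\frac s{2r}},\ \varepsilon^{-\frac{8r}{4r-s}}\Big\},$$
where the second entry is omitted if $4r\le s$.

These results have some limits. Optimality refers to the worst case over kernels satisfying Assumption 3 with $s<2$, and a particular kernel may allow a faster rate. We do not claim that the dependence on $\delta$ is optimal. Our regularization parameters use $r,s,c_s,\theta$ and, unlike the one in [20], also $\delta$.

## §7 Conclusions

We have determined the minimax excess misclassification error of kernel-based CLL jointly in the sample size, the number of classes, the comparison constant and the rejection level. KRR, iterated when $r>1$, attains it with high confidence for all $r\ge1/2$. For $r<1/2$, KRR attains it in expectation when $\theta=1$. With sparse labels and $r<1/2$, a single high-leverage example can mislead KRR for every regularization parameter. A pointwise median of $O(\log(n/\delta))$ KRR estimators then restores the optimal rate.
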